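# Tight Sample Complexity Bounds for Recurrent Neural Networks Learning Graph Problems on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akpinar, Kratzwald and Feuerriegel showed that a recurrent neural network (RNN) with $n$ rectified linear units, reading the adjacency matrix of an $n$-vertex graph, can be learned from $\tilde O(n^6/\varepsilon^2)$ samples. Their bound ignores two features of their application: the inputs are Erdős–Rényi graphs $G(n,p)$, and the label does not change when vertices are renamed. We determine how much these features save at any fixed accuracy. If $np(1-p)\ge n^{\Omega(1)}$, they save at most a constant factor: the sample complexity is $\Theta(n^4\log n)$, and $\Theta((n^4+d^2n^3)\log n)$ with $d\le n^{O(1)}$ layers. At $p=1/n$ the exponent is still 4. For $p=n^{-1-\beta}$ with $0<\beta<1$, invariance saves a power of $n$, and we find the exact exponent. For example, at $p=n^{-9/8}$ it is $4-1/47$, where 47 is the number of trees with two to eight vertices. The saving follows from a new generalization bound that depends on how late in the input the information about the label arrives.

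## 1 Introduction

Sample complexity bounds for neural networks usually hold for all input distributions and all labels. Akpinar et al. (2019) proved such bounds for real-valued RNNs and applied them to combinatorial graph problems. They obtained $\tilde O(n^6/\varepsilon^2)$ for one layer of width $n$ and $\tilde O(d^2n^6/\varepsilon^2)$ for $d$ layers. Their experiments on Erdős–Rényi graphs needed far fewer samples, a gap they attribute to the distribution-independent nature of the bounds.

A worst-case lower bound cannot test this explanation, because it is free to choose artificial inputs and labels that depend on vertex names. In a graph problem, one label is valid for all $n!$ relabelings of the graph, so a large saving seems possible. This raises two questions. *What is the sample complexity of RNNs for isomorphism-invariant problems on $G(n,p)$? For which $p$ does invariance help?*

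### 1.1 Contributions

**Generalization from invariant labels.** Our first result holds for general input sequences.

(1) *A bound in terms of prefix information.* Suppose the label depends on the input only through a statistic $Z$. If the entries before the last $t$ carry at most about $\log a$ bits of information on $Z$, then an RNN of width $a$ can be learned from $\tilde O(a^2t)$ samples, whatever the input length (Theorem 2.2).

**Graph problems on random graphs.** We prove matching upper and lower bounds.

(2) *No saving above $1/n$.* If $np(1-p)\ge n^{\Omega(1)}$, the sample complexity is $\Theta((n^4+d^2n^3)\log n)$, the same order as in the worst case (Theorems 3.1 and 3.3). This covers the densities $0.1$, $0.5$ and $0.9$ used by Akpinar et al.

(3) *The exact saving below $1/n$.* For $p=n^{-1-\beta}$ with $0<\beta<1$, the sample complexity is $n^{\gamma+o(1)}$ for an explicit $\gamma<4$. Training on all relabelings attains it. Without invariance the sample complexity remains $\Theta(n^4\log n)$ (Theorem 3.2).

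These results are asymptotic in $n$ at fixed accuracy. The lower bounds concern the hardest invariant, not a particular one such as the edge clique cover number. They use exact arithmetic and unrestricted weights (see Section 3.1).

### 1.2 Comparison with existing work on sample complexity bounds for neural networks

**Chosen vs. random inputs.** Koiran and Sontag (1998) constructed recurrent architectures with $w$ weights and VC-dimension $\Omega(wb)$ on inputs of length $b$. Pour and Ashtiani (2023) extended this to the ramp loss. Bartlett et al. (2019) proved nearly tight bounds for feed-forward ReLU networks. Related sharp bounds are now known for transformers (Yang et al., 2026), fixed-width recurrences (Huang et al., 2026) and looped networks (Liang and Chen, 2026).

These lower bounds choose their own inputs, typically so that each input supplies the address of a stored bit at the start of the computation. Here the address must be an invariant of a random graph, and the network stops as soon as the graph ends. We borrow bit extraction from Bartlett et al. (1998, 2019). The upper bounds in Theorems 3.1 and 3.3 are a direct application of their counting method; the new part of those theorems is the lower bound.

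**Early vs. late information.** Liang and Chen (2026) show that capacity depends on how early the *parameters* enter a computation. Theorem 2.2 concerns how early the relevant part of the *input* enters. Its proof uses rejection sampling from a shared sequence, an idea from communication complexity (Harsha et al., 2010).

**Invariant vs. arbitrary labels.** Shao et al. (2022) characterize distribution-free learning under invariance. For kernel methods, the gain can be as large as the size of the group (Bietti et al., 2021). Chen et al. (2020) use Jensen's inequality to show that averaging over a group does not increase Rademacher complexity. We apply the same inequality to a dependent coupling of the relabelings. Kiani et al. (2024) use degree statistics of random graphs for statistical-query lower bounds on graph neural networks. We also use degrees, but bound the number of samples. We know of no earlier matching bounds for RNNs with invariant labels on random graphs.

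### 1.3 Organization

Section 2 states the general upper bound. Section 3 gives the results for random graphs, and Section 4 concludes. Complete proofs are in Appendix A.

## 2 Learning of real-valued RNNs from invariant labels

### 2.1 Mathematical preliminaries

**Networks.** A recurrent layer of width $a$ reads real numbers $x_1,\dots,x_b$ and computes
$$h^0=0,\qquad h^i=(v+W^Th^{i-1}+U^Tx_i)_+,$$
where $W\in\mathbb R^{a\times a}$, $U\in\mathbb R^{1\times a}$ and $v\in\mathbb R^a$. As in Akpinar et al. (2019), each further layer reads the coordinates of the previous layer's final state as its input sequence. The output is an affine function of the last state, clipped to $[0,1]$.

**Statistical setting.** Let $X$ be a random sequence of length $b$ with finitely many values, and let $Z$ be a function of $X$. The label is $\eta(Z)\in[0,1]$ for an unknown $\eta$. The population error of $f$ is $R(f)=\mathbb E(f(X)-\eta(Z))^2$. Given $m$ independent samples, the *augmented error* is
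$$\hat R(f)=\frac1m\sum_{i=1}^m\bar\ell_f(Z_i),\qquad \bar\ell_f(z)=\mathbb E\big[(f(X)-\eta(z))^2\mid Z=z\big].$$
If $X\sim G(n,p)$ and $Z$ is its isomorphism type, $\hat R$ is the training error on all relabelings of the sample graphs.

**Definition 2.1 (Prefix information).** For $1\le t\le b$, let $\Pi$ consist of the first $b-t$ entries of $X$, and put
$$\rho(\pi,z)=\frac{\mathbb P(\Pi=\pi,\,Z=z)}{\mathbb P(\Pi=\pi)\,\mathbb P(Z=z)}.$$
The mean of $\log\rho(\Pi,Z)$ is the mutual information of $\Pi$ and $Z$.

### 2.2 The upper bound for RNN sample complexity

**Theorem 2.2 (Generalization bound for single-layer RNNs).** There is an absolute constant $C$ such that, for all $1\le t\le b$, $\Lambda>0$ and integers $K\ge1$,
$$\mathbb E\sup_f|\hat R(f)-R(f)|\le C\sqrt{\frac{(a^2+Ka)\,t\log(2amt)}{m}}+2\,\mathbb P\big(\rho(\Pi,Z)>\Lambda\big)+\frac{2\Lambda}{K}.$$
The supremum is over all single-layer RNNs of width $a$.

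*Proof.* We resample the inputs, keeping each $Z_i$, so that most of them share one of $K$ prefixes. The states reached after these prefixes then count as $Ka$ further parameters. See Appendix A.2. ∎

If $\rho\le a$ with high probability, we may take $K=O(a)$ at fixed accuracy. Then $\tilde O(a^2t)$ samples suffice, and the first $b-t$ steps of the computation do not enter the bound.

## 3 Application to learning graph problems on random graphs

### 3.1 Problem statement

A simple graph on $\{1,\dots,n\}$ is presented as its adjacency matrix, row by row, so $b=n^2$. Let $\mathcal F_{n,d}$ be the class of RNNs with $d$ layers of width $n$. An *invariant* is a function of graphs that is constant on isomorphism classes.

Fix $\varepsilon\in(0,1/4)$ and $\delta\in(0,1)$. Let $M_{n,d}(p)$ be the least $m$ for which some learner, which may know $p$, has the following property. For every invariant $\eta$ with values in $[0,1]$, given $m$ independent labeled graphs from $G(n,p)$, it returns $\hat f\in\mathcal F_{n,d}$ with
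$$R(\hat f)\le\inf_{f\in\mathcal F_{n,d}}R(f)+\varepsilon$$
with probability at least $1-\delta$. Throughout, $n\to\infty$, and implied constants may depend on all fixed parameters.

The counting argument of Akpinar et al. applies to any weights that keep the output in $[0,1]$. To guarantee this range in their graph application, they impose norm restrictions under which a single-layer output is determined up to $4^{-j}$ by the last $j$ matrix entries. Our lower bounds do not apply to that contractive subclass. They apply to the general class behind their bounds: the networks we construct output 0 or 1 on every graph, without clipping.

### 3.2 Learning graph problems with single-layer RNNs

#### 3.2.1 Sample complexity for the dense case

**Theorem 3.1.** Fix $c>0$. If $np(1-p)\ge n^c$, then $M_{n,1}(p)=\Theta(n^4\log n)$.

*Proof.* The hard invariants are functions of the few largest degrees. These are usually known while a constant fraction of the input is still unread, which leaves time to search a large table. See Appendix A.3. ∎

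#### 3.2.2 Sample complexity for the sparse case

Let $p=n^{-1-\beta}$. For a tree $T$ with $e(T)$ edges put $s_T=(1-\beta e(T))/2$. For $0<\beta<1$, let $\mathcal T$ be the set of unlabeled trees with $1\le e(T)\le1/\beta$, and define
$$H=\sum_{T\in\mathcal T}s_T,\qquad I(u)=\sum_{T\in\mathcal T}\min\{s_T,u\}.$$
Let $u^*$ be the largest $u\in[0,(1-\beta)/2]$ with $I(u)\le1$. Then $u^*>0$.

**Theorem 3.2.** Let $p=n^{-1-\beta}$ with fixed $0\le\beta<1$.

1. If $\beta=0$, then $M_{n,1}(p)=n^{4+o(1)}$.
2. If $\beta>0$, then $M_{n,1}(p)=n^{\gamma+o(1)}$, where
$$\gamma=\min\{H,\;4-u^*\}<4.$$
Minimizing the augmented error attains this exponent.
3. If $\eta$ is not required to be invariant, the sample complexity is $\Theta(n^4\log n)$ in both cases.

*Proof.* For $\beta>0$ there are $n^{H+o(1)}$ typical isomorphism types. All rows but the last $n^{1-u}$ reveal at most about $I(u)\log_2n$ bits of the type, so Theorem 2.2 applies with $t\approx n^{2-u^*}$. For the lower bound, the network starts searching its table before it knows the address and refines the search as rows arrive. See Appendix A.4. ∎

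### 3.3 Learning graph problems with multi-layer RNNs

**Theorem 3.3.** Fix $c,C>0$. If $np(1-p)\ge n^c$ and $1\le d\le n^C$, then
$$M_{n,d}(p)=\Theta\big((n^4+d^2n^3)\log n\big).$$

*Proof.* See Appendix A.3. ∎

This has three consequences. (1) The quadratic dependence on $d$ in the bound of Akpinar et al. is necessary. (2) Up to $\sqrt n$ layers change the sample complexity only by a constant factor. (3) For their choice $d=n$, the true order is $n^5\log n$, while their bound gives $\tilde O(n^8)$.

### 3.4 Discussion of findings

**Comparison with the number of isomorphism types.** The numbers of trees with $1,\dots,9$ edges are $1,1,2,3,6,11,23,47,106$. They give the following exponents.

| $\beta$ | 1/2 | 1/4 | 1/6 | 1/7 | 1/8 | 1/9 | 1/10 |
|---|---|---|---|---|---|---|---|
| $H$ | 1/4 | 7/8 | 9/4 | 51/14 | 49/8 | 32/3 | 98/5 |
| $\gamma$ | 1/4 | 7/8 | 9/4 | 51/14 | 4 − 1/47 | 4 − 1/94 | 4 − 1/200 |

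In the first four columns, memorizing a label for each typical type gives the optimal exponent. In the last three there are many more than $n^4$ typical types, yet $\gamma<4$. There the network finds out the type too late to use its full capacity.

**Stronger learners.** All lower bounds hold even if the learner chooses the graphs to be labeled, adaptively, and may return any function into $[0,1]$.

## 4 Conclusion

The bounds of Akpinar et al. can be improved to order $(n^4+d^2n^3)\log n$ and no further, even for invariant labels on the random graph models of their experiments. For one layer and $p$ a power of $n$, invariance lowers the exponent exactly when $p$ is below $1/n$. We have not determined the dependence on $\varepsilon$ or the $n^{o(1)}$ factors in Theorem 3.2. We also leave open the sample complexity of the smaller class of networks that are themselves exactly invariant.

## References

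- Abadie, V., Hutter, C., Bölcskei, H. (2026). Recurrent neural networks approximate continuous functions. arXiv:2606.20325.
- Akpinar, N.-J., Kratzwald, B., Feuerriegel, S. (2019). Sample complexity bounds for recurrent neural networks with application to combinatorial graph problems. arXiv:1901.10289.
- Anthony, M., Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.
- Bartlett, P., Harvey, N., Liaw, C., Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- Bartlett, P., Maiorov, V., Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10.
- Bietti, A., Venturi, L., Bruna, J. (2021). On the sample complexity of learning under geometric stability. *NeurIPS.*
- Bollobás, B. (2001). *Random Graphs*, 2nd ed. Cambridge University Press.
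- Carter, J. L., Wegman, M. (1979). Universal classes of hash functions. *JCSS* 18.
- Chen, S., Dobriban, E., Lee, J. (2020). A group-theoretic framework for data augmentation. *JMLR* 21.
- Harsha, P., Jain, R., McAllester, D., Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inf. Theory* 56.
- Huang, L., Pang, L., Ye, C. (2026). Optimal all-time approximation and width separation in fixed ReLU recurrences. arXiv:2612.30035.
- Kiani, B., Le, T., Lawrence, H., Jegelka, S., Weber, M. (2024). On the hardness of learning under symmetries. arXiv:2401.01869.
- Koiran, P., Sontag, E. (1998). Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Appl. Math.* 86.
- Liang, E., Chen, M. (2026). How much can loops replace parameters? arXiv:2612.29078.
- Pour, A. F., Ashtiani, H. (2023). On the role of noise in the sample complexity of learning recurrent neural networks. arXiv:2305.18423.
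- Shao, H., Montasser, O., Blum, A. (2022). A theory of PAC learnability under transformation invariances. *NeurIPS.*
- Siegelmann, H., Sontag, E. (1995). On the computational power of neural nets. *JCSS* 50.
- Yang, C., Srebro, N., Li, Z. (2026). Tight sample complexity of transformers. arXiv:2606.09731.

## A Theoretical contributions

### A.1 Proof technique and preliminaries

We write "whp" for "with probability $1-o(1)$" and take $n$ sufficiently large.

**Upper bounds by counting.** Let $\xi_i$ be independent uniform signs. We use three standard facts.

- *Symmetrization.* For i.i.d. $Z_i$ and a class of bounded functions $g$, $\mathbb E\sup_g|\sum_i(g(Z_i)-\mathbb Eg)|\le2\,\mathbb E\sup_g|\sum_i\xi_ig(Z_i)|$.
- *Massart's lemma.* For finite $\mathcal V\subset[0,1]^m$, $\mathbb E\max_{y\in\mathcal V}|\sum_i\xi_iy_i|\le\sqrt{2m\ln(2|\mathcal V|)}$.
- *Sign patterns.* For $N$ polynomials $P_i$ of degree at most $q\ge1$ in $w$ variables, the vector $(\mathbf 1[P_i\ge0])_i$ takes at most $(4eNq)^w$ values. This is trivial for $N<w$. Otherwise it follows from the bound $2(2eNq/w)^w$ of Anthony and Bartlett (1999, Theorem 8.3).

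By Markov's inequality, if an empirical error has expected uniform deviation from $R$ at most $\varepsilon\delta/3$, then minimizing it to within $\varepsilon/3$ is a successful learner.

**Lemma A.1.** For at most $m$ inputs $x_i$ with labels $y_i\in[0,1]$, let $\mathrm{Rad}=\mathbb E\sup_f|\frac1m\sum_i\xi_i(f(x_i)-y_i)^2|$.

(a) For single-layer RNNs of width $a$, if the inputs have at most $K$ distinct prefixes of length $b-t$, then $\mathrm{Rad}^2=O((a^2+Ka)\,t\log(2amt)/m)$.

(b) For $\mathcal F_{n,d}$, $\mathrm{Rad}^2=O((n^4+d^2n^3)\log(2mnd)/m)$.

*Proof.* Rounding $f$ down to a multiple of $1/m$ changes each loss by at most $2/m$. By Massart's lemma it suffices to count rounded output vectors.

(a) Treat the states after the $K$ prefixes as free variables. With the weights, there are $w=a^2+3a+1+Ka$ variables. Fix the signs of all pre-activations in the first $i-1$ of the remaining steps. The at most $am$ pre-activations of step $i$ are then fixed polynomials of degree at most $i+1$. So each of the $t$ steps multiplies the number of sign patterns by at most $(4eam(t+1))^w$. Comparing the outputs with $1/m,2/m,\dots,1$ multiplies it by at most $(4em^2(t+2))^w$.

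(b) Argue in the same way from the first step. All degrees are $O(n^2+dn)$. Layer 1 has $n^2$ steps involving $O(n^2)$ variables. Layer $j\ge2$ has $n$ steps involving $O(jn^2)$ variables. The logarithm of the count is therefore $O((n^4+d^2n^3)\log(2mnd))$. ∎

**Lower bounds by random tables.** Put $\kappa=(1/4-\varepsilon)/3$. For an event $\mathcal E$ and a function $V$ of the graph, write
$$\mu(V)=\max_v\mathbb P(V=v,\ \mathcal E),\qquad \mathrm{col}(V)=\sum_v\mathbb P(V=v,\ \mathcal E)^2\le\mu(V).$$

**Lemma A.2.** Let $\mathbb P(\mathcal E)\ge1-\kappa$.

(a) Let $\alpha$ be an invariant, called the *address*, with $\mathrm{col}(\alpha)\le1/N$ and $N\to\infty$. Suppose that for every $\{0,1\}$-valued table $\phi$, some $f\in\mathcal F_{n,d}$ equals $\phi\circ\alpha$ on $\mathcal E$. Then $M_{n,d}(p)>\kappa^2N$.

(b) Let $V_0$ and $V\in\mathbb Z^r$ be invariants. Let $N$ be a prime such that distinct values of $V$ on $\mathcal E$ are distinct modulo $N$. Then for some $z\in\{0,\dots,N-1\}^r$, the hash $h(V)=\langle z,V\rangle\bmod N$ satisfies
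$$\mathrm{col}\big((V_0,h(V))\big)\le\mu(V)+\mu(V_0)/N.$$

*Proof.* (a) Choose $\phi$ uniformly and let $\eta=\phi\circ\alpha$, so that $\inf_fR(f)\le\kappa$. Put $w_j=\mathbb P(\alpha=j,\mathcal E)$. With $m\le\kappa^2N$ labels, the learner sees at most $m$ entries of $\phi$. By Cauchy–Schwarz, their total weight is at most $\sqrt{m/N}\le\kappa$.

Condition on everything the learner has seen and on its output. The unseen entries are independent fair bits. The error incurred on $\{\alpha=j\}\cap\mathcal E$ for unseen $j$ lies in $[0,w_j]$ and has mean at least $w_j/4$. The sum of these errors has mean at least $(1-2\kappa)/4$ and variance at most $1/N$. By Chebyshev's inequality, whp $R(\hat f)\ge1/4-3\kappa/2>\varepsilon+\kappa$. Hence the learner fails whp for some $\phi$.

(b) This is universal hashing (Carter and Wegman, 1979). The quantity $\mathrm{col}$ is the probability that two independent graphs lie in $\mathcal E$ and give equal values. Pairs with equal $V$ contribute at most $\mu(V)$. For uniform $z$, any other pair has equal hashes with probability $1/N$, and it must also have equal $V_0$. Average over $z$. ∎

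We also use a rounding fact. For integer random variables $Y,\hat Y$ and an integer $w\ge1$, some offset $o\in\{0,\dots,w-1\}$ satisfies
$$\mathbb P\big(\lfloor(Y+o)/w\rfloor\ne\lfloor(\hat Y+o)/w\rfloor\big)\le\mathbb E|Y-\hat Y|/w,\tag{A.1}$$
because the inequality holds on average over $o$.

**Programming a recurrent layer.** The simulation ideas below are standard (Siegelmann and Sontag, 1995; Abadie et al., 2026). We give details because the unit counts matter.

Let $D=\lceil\log_2n\rceil^3$. Cut a nonnegative input of length $b$ into *blocks* $x^{(1)},x^{(2)},\dots$ of length $D$, and put $x^{(0)}=0$. A *machine* has states $q_0=0$ and $q_{j+1}=\Phi(q_j,x^{(j)})$, where $\Phi$ is a feed-forward network of $D$ ReLU layers. One application of $\Phi$ is a *round*.

**Lemma A.3.** If $\Phi$ has $S$ units in total, then any $g$ chosen coordinates of $q_{\lfloor b/D\rfloor}$ can be made the first coordinates of the final state of a recurrent layer of width $S+(g+1)D$.

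*Proof.* A chain of $D$ units holds the last $D$ inputs. Connect the layers of $\Phi$ in a cycle, with the first layer reading the last layer and this chain. By induction, at time $jD$ the last layer holds $q_j$ and the chain holds $x^{(j)}$. For each chosen coordinate, a chain of fewer than $D$ copying units delays its value until time $b$. Number the ends of these chains first. ∎

Each of our rounds consists of a control step followed by tape instructions. Carrying a nonnegative value through a round costs at most $D$ units.

A *control step* is a Boolean circuit, built from the gates $(x+y-1)_+$ and $(1-x)_+$. It performs a bounded number of the following operations:

- arithmetic and comparisons on $O(\log n)$-bit integers, or a look-up among $O(\log n)$ such constants;
- computing the row and column of every entry of the block from a round counter;
- counting the ones, or finding the first one, among designated entries of the block.

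These operations have circuits of depth $O(\log^2n)=o(D)$ and polylogarithmic size. A control step *with a list* may also append to a list of at most $E$ edges, or find the first listed edge that passes a bounded number of comparisons. Testing all entries in parallel keeps the same depth bound and uses $E\log^{O(1)}n$ units.

A *tape* is a bit string $z_1\dots z_L$, stored in one unit (a *register*) as $y=\sum_iz_i2^{-i}$. Each of the following instructions is exact and takes $O(1)$ layers.

- **Choose.** For a control bit $c$, we have $cy+(1-c)y'=(y+c-1)_++(y'-c)_+$. So every instruction can be made conditional.
- **Load.** For integers $i,j$, we have $\mathbf 1[i=j]=(i-j+1)_+-2(i-j)_++(i-j-1)_+$. Row $i$ of a fixed $A'\times A$ array of tapes is a linear function of these indicators, with the tapes as weights. Producing this row from the binary digits of $i$ costs $O(A'+A)$ units.
- **Select.** The $i$-th of $A$ tapes is $\sum_j(y_j+\mathbf 1[i=j]-1)_+$. This costs $O(A)$ units.
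- **Read and shift.** For a multiple $\theta$ of $2^{-L}$, we have $\mathbf 1[y\ge\theta]=(2^L(y-\theta)+1)_+-(2^L(y-\theta))_+$. The first bit is $\mathbf 1[y\ge1/2]$. Deleting the first $\ell\le L$ bits gives $2^\ell y-\sum_{j=1}^{2^\ell-1}\mathbf 1[y\ge j2^{-\ell}]$, which costs two layers and $O(2^\ell)$ units.

**Lemma A.4.** Fix $r$ and $C$. Let $1\le k<n$, $d\le n^C$ and $N_0=(k+d^2)n^3\log n$. Let $V\in\{0,\dots,n^2\}^r$ be an invariant. Suppose that on an event $\mathcal E$ of probability at least $1-\kappa$, control steps without a list compute $V$ from the first $n-k$ rows. If $\mu(V)=O(1/N_0)$, then $M_{n,d}(p)=\Omega(N_0)$.

*Proof.* Consider a machine with one register and an $A\times A$ array of tapes, where $A=\lfloor c_1n\rfloor$. A load is followed at once by a select, so the array costs $O(A)$ units in total. In one round the machine may shift by one bit or by $\ell_0=\lfloor D/8\rfloor\lfloor\frac12\log_2n\rfloor$ bits. The long shift takes at most $D/4$ layers and $O(D\sqrt n)$ units. For a small constant $c_1$, the machine fits in width $n$.

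A shift by $l$ bits takes at most $l/\ell_0+\ell_0$ rounds. So for some constant $c_0>0$, any $t\ge n$ time steps suffice to compute a hash, load a tape, shift it by up to $c_0t\log n$ bits, and read.

*A table in the first layer.* Let $L=\lfloor c_0kn\log n\rfloor$ and take a prime $N\in[A^2L/2,A^2L]$. By Lemma A.2(b) with constant $V_0$, some hash $\alpha=h(V)$ has $\mathrm{col}(\alpha)=O(1/N)$. Store $\phi$ in the $A^2$ tapes of length $L$. After row $n-k$, the machine splits $\alpha$ into a row, a column and a position, and retrieves $\phi(\alpha)$ in the remaining $kn$ steps. Later layers pass this bit on. Lemma A.2(a) gives $M_{n,d}(p)=\Omega(kn^3\log n)$.

To pass data between layers, apply Lemma A.3 with $g=O(\log n)$, so that the data lie in the next layer's first block. That layer replaces each input $x$ by $x-(x-1)_+\in[0,1]$ and uses Choose to discard all other entries.

*Tables in many layers.* For $d\ge2$, give each of the first $\lfloor d/2\rfloor$ layers its own array, with tapes of length $L=\lceil d/2\rceil\lfloor c_0n\log n\rfloor$. Hash $V$ modulo a prime between $\lfloor d/2\rfloor A^2L/2$ and $\lfloor d/2\rfloor A^2L$, so that the address also names a layer. Pass the address, the register and the remaining shift from layer to layer. The named layer loads the tape. Each of the last $\lceil d/2\rceil$ layers shifts it by up to $\lfloor c_0n\log n\rfloor$ bits, and the last one reads. Lemma A.2 gives $M_{n,d}(p)=\Omega(d^2n^3\log n)$. ∎

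### A.2 Proof of Theorem 2.2

Draw independent copies $\Pi_1,\Pi_2,\dots$ of $\Pi$, independent of the sample. Let $g(z)=\mathbb P(\rho(\Pi,z)\le\Lambda\mid Z=z)$. For each $i$, with $z=Z_i$, choose a prefix as follows.

- With probability $1-g(z)$, draw it from the law of $\Pi$ given $Z=z$ and $\rho(\Pi,z)>\Lambda$.
- With probability $g(z)$, scan $\Pi_1,\Pi_2,\dots$. Accept $\Pi_j$ with probability $\rho(\Pi_j,z)\mathbf 1[\rho(\Pi_j,z)\le\Lambda]/\Lambda$, and take the first accepted prefix.

Since $\mathbb P(\Pi=\pi)\rho(\pi,z)=\mathbb P(\Pi=\pi\mid Z=z)$, each trial succeeds with probability $g(z)/\Lambda$. The accepted prefix has the law of $\Pi$ given $Z=z$ and $\rho(\Pi,z)\le\Lambda$.

Complete the prefix to a sequence $X_i'$, using the law of $X$ given this prefix and $Z=z$. Given the sample, each $X_i'$ has exactly the law of $X$ given $Z=Z_i$. The $X_i'$ are dependent, but Jensen's inequality uses only their marginals. Together with symmetrization, it gives
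$$\mathbb E\sup_f|\hat R(f)-R(f)|\le2\,\mathbb E\sup_f\Big|\frac1m\sum_i\xi_i\bar\ell_f(Z_i)\Big|\le2\,\mathbb E\sup_f\Big|\frac1m\sum_i\xi_i\big(f(X_i')-\eta(Z_i)\big)^2\Big|.$$

Call $i$ *bad* if its prefix is not among $\Pi_1,\dots,\Pi_K$. Given $Z_i=z$, this has probability at most
$$1-g(z)+g(z)e^{-Kg(z)/\Lambda}\le1-g(z)+\Lambda/K.$$
The bad indices therefore contribute at most $2\,\mathbb P(\rho>\Lambda)+2\Lambda/K$. Lemma A.1(a), applied conditionally on everything but the signs, bounds the contribution of the others. ∎

### A.3 Proof of Theorems 3.1 and 3.3

The upper bounds follow from symmetrization and Lemma A.1(b). They hold for all distributions and all labels.

For the lower bounds, let $V$ be the list of the $r$ largest degrees, where the constant $r$ is chosen below. Put
$$\sigma^2=np(1-p),\qquad x=\sqrt{2(1-c/4)\ln n},\qquad\theta=\lceil np+x\sigma\rceil.$$
Note that the hypothesis forces $c<1$.

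The de Moivre–Laplace theorem (Bollobás, 2001, Chapter 1) states that if $\sigma\to\infty$ and $j-np=o(\sigma^{4/3})$, then
$$\mathbb P(\mathrm{Bin}(n,p)=j)\sim(2\pi\sigma^2)^{-1/2}e^{-(j-np)^2/(2\sigma^2)}.$$
For $n'=n-O(1)$, this and unimodality give
$$\max_{j\ge\theta-r}\mathbb P(\mathrm{Bin}(n',p)=j)=O(n^{c/4-1}/\sigma).\tag{A.2}$$
Summing over $\theta\le j\le\theta+\sigma/x$ also gives $\mathbb P(\mathrm{Bin}(n-1,p)\ge\theta)=\Omega(n^{c/4-1}/x)$.

Let $Q$ count the vertices of degree at least $\theta$. Then $\mathbb EQ\to\infty$. Conditioning on the edge between two vertices shows that their indicators have covariance
$$p(1-p)\,\mathbb P(\mathrm{Bin}(n-2,p)=\theta-1)^2=O(n^{c/2-3}).$$
So $\mathrm{Var}\,Q\le\mathbb EQ+o(1)$, and $Q\ge r$ whp.

Let $k=\lfloor\kappa n/(2r)\rfloor$. Let $\mathcal E$ be the event that $Q\ge r$ and that $V$ equals the list of the $r$ largest sums among the first $n-k$ rows. With ties broken at random, the $r$ vertices of largest degree form a uniform $r$-set. Hence $\mathbb P(\mathcal E)\ge1-rk/n-o(1)\ge1-\kappa$. Control steps can maintain the current row sum and the $r$ largest so far, so they compute $V$ on $\mathcal E$.

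To bound $\mu(V)$, fix $r$ vertices in order and condition on the edges among them. Their numbers of other neighbors are independent $\mathrm{Bin}(n-r,p)$ variables. For their degrees to equal a given value of $V$ on $\mathcal E$, each variable must take a prescribed value that is at least $\theta-r$. By (A.2),
$$\mu(V)\le n^r\cdot O(n^{c/4-1}/\sigma)^r=O(n^{-cr/4}).$$
Choose $r$ with $cr/4>2C+4$ and apply Lemma A.4. ∎

### A.4 Proof of Theorem 3.2

Let $G\sim G(n,p)$ with $p=n^{-1-\beta}$. Let $Y_T(G)$ count the subgraphs isomorphic to $T$, so that $\mathbb EY_T=\Theta(n^{2s_T})$. Let $S_k$ be the set of the last $k$ vertices. The first $n-k$ rows reveal exactly the edges that are not inside $S_k$.

#### A.4.1 Tree counts

**Lemma A.5.** For a fixed tree $T$ and any family of copies of $T$ in $K_n$, the number of these copies present in $G$ has variance at most a constant times its mean. If $\beta>0$, then whp every component of $G$ is a single vertex or lies in $\mathcal T$. Among such graphs, $Y=(Y_T)_{T\in\mathcal T}$ determines the isomorphism type.

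*Proof.* Fix one copy. There are $O(n^j)$ copies that meet it and have $j$ new vertices. Each has at least $j$ new edges, since it is connected. Given the fixed copy, their expected number in $G$ is thus $O(\sum_{j\le e(T)}(np)^j)=O(1)$. Disjoint copies are independent, so the variance bound follows.

For $\beta>0$, the expected number of cycles is at most $\sum_{j\ge3}(np)^j=o(1)$. The expected number of subtrees with $\lfloor1/\beta\rfloor+1$ edges is also $o(1)$. Finally, the numbers of components of each type can be recovered from $Y$ in order of decreasing size. ∎

For each tree $T$ fix a leaf. Let $T^-$ be the tree left after deleting it, rooted at the leaf's neighbor. A *$T$-move* joins an isolated vertex to the root of another component isomorphic to $T^-$. The next lemma measures how much randomness remains in the last $k$ rows.

**Lemma A.6.** Let $\beta\ge0$ and $k\le n/2$. Let $\mathcal T'$ be a fixed finite set of trees, each with at least one edge and with $\lambda_T:=(k/n)^2n^{2s_T}\to\infty$. There are a subgraph $G^-$ and integers $(j_T)_{T\in\mathcal T'}$, all functions of $G$, such that:

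(a) $G$ arises from $G^-$ by making $j_T$ $T$-moves for each $T$. These moves involve distinct components and add only edges inside $S_k$.

(b) On an event determined by $G^-$ that holds whp, every value of $(j_T)$ has conditional probability $O(\prod_T\lambda_T^{-1/2})$ given $G^-$.

*Proof.* The claim is trivial for empty $\mathcal T'$. Otherwise fix pairwise disjoint sets $A_T,B_T\subset S_k$, each of size $\lfloor k/(2|\mathcal T'|)\rfloor\le n/4$. For a graph $F$, let $A_T(F)$ consist of those $v\in A_T$ whose component, rooted at $v$, is isomorphic to $T^-$ and contains no other vertex of $S_k$. Let $B_T(F)$ be the set of isolated vertices of $F$ in $B_T$.

Call an edge $vw$ of $G$ *$T$-marked* if $v\in A_T(G-vw)$ and $w\in B_T(G-vw)$. Its component has exactly two vertices in $S_k$, so it contains no other marked edge. Let $j_T$ count the $T$-marked edges, and obtain $G^-$ by deleting all marked edges. This proves (a).

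*The conditional law.* Whether an edge is marked depends only on its component. Hence $G^-$ has no marked edge. The graphs that yield a given $G^-$ are exactly those obtained by adding, for each $T$, a matching between $A_T(G^-)$ and $B_T(G^-)$. Put $q=p/(1-p)$. Given $G^-$, the $j_T$ are therefore independent, and $\mathbb P(j_T=j\mid G^-)$ is proportional to
$$w_j=\binom xj\binom yj\,j!\,q^j,\qquad x=|A_T(G^-)|,\quad y=|B_T(G^-)|.$$

*The sizes $x$ and $y$.* We have $A_T(G)\subseteq A_T(G^-)$ and $B_T(G)\subseteq B_T(G^-)$. Since $np\le1$ and $k\le n/2$,
$$\mathbb E|A_T(G)|=\Theta\big(k(np)^{e(T)-1}\big),\qquad\mathbb E|B_T(G)|=\Theta(k).$$
Both means are $\Omega(\lambda_T)$, so they tend to infinity. Two distinct specified components cannot both occur if they overlap. If they are disjoint, their joint probability is $1+O(p)$ times the product of their probabilities. By Chebyshev's inequality, both sizes are whp at least half their means. So whp $xyq=\Omega(\lambda_T)$ for every $T$. This is the event in (b).

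*The largest probability.* Let $\varrho_j=w_{j+1}/w_j=(x-j)(y-j)q/(j+1)$, and let $j_0$ be a mode. Note that $xq,yq\le1/3$. Either $j_0=0$ or $\varrho_{j_0-1}\ge1$, so $j_0\le xyq\le\min\{x,y\}/3$. Then $\varrho_{j_0}\le1$ gives $j_0+1\ge\frac49xyq$. For $0\le i\le\sqrt{j_0}$,
$$\varrho_{j_0+i}\ge\varrho_{j_0+i}/\varrho_{j_0-1}=1-O(j_0^{-1/2}).$$
So $w_{j_0+i}=\Omega(w_{j_0})$ throughout this range. The mode thus has probability $O(j_0^{-1/2})=O(\lambda_T^{-1/2})$. ∎

A $T$-move raises $Y_T$ by one and does not change $Y_{T'}$ for any other tree with $e(T')\ge e(T)$. Hence, given $G^-$, the counts $(Y_T)_{T\in\mathcal T'}$ determine $(j_T)$. So the bound in Lemma A.6(b) also holds for every value of these counts, and for every isomorphism type.

#### A.4.2 The upper bound in part 2

Write $u=u^*$, and let $Z$ be the isomorphism type. By Lemma A.5, whp $|Y_T-\mathbb EY_T|\le n^{s_T}\log n$ for all $T\in\mathcal T$. So whp $Z$ lies in a fixed set $\mathcal Z$ of size at most $n^{H+o(1)}$.

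The deviation $\sup_f|\hat R(f)-R(f)|$ is at most the $\ell_1$ distance between the empirical and true laws of $Z$. This distance has mean at most $\sqrt{|\mathcal Z|/m}+o(1)$. Thus $n^{H+o(1)}$ samples suffice.

For the other bound, let $k=\lceil n^{1-u}\rceil$ and $t=kn$. Apply Lemma A.6 to the trees in $\mathcal T$ with $s_T>u$, and call its event $\mathcal E'$. The prefix $\Pi$ is a function of $G^-$, and $\sum_T(s_T-u)_+=H-I(u)$. Hence, for some $q_0=O(n^{I(u)-H})$,
$$\mathbb P(Z=z,\ \mathcal E'\mid\Pi=\pi)\le q_0\quad\text{for all }z,\pi.$$

If $\mathbb P(Z=z\mid\Pi=\pi)>2q_0$, then at least half the probability of the pair $(\pi,z)$ lies outside $\mathcal E'$. Such pairs therefore have total probability $o(1)$. The types with $\mathbb P(Z=z)<1/(|\mathcal Z|\log n)$ also have total probability $o(1)$. So whp
$$\rho(\Pi,Z)\le\Lambda:=2q_0|\mathcal Z|\log n\le n^{I(u)+o(1)}\le n^{1+o(1)}.$$
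Theorem 2.2 with $a=n$ and $K=\lceil\Lambda\log n\rceil$ shows that $n^{2+o(1)}t=n^{4-u+o(1)}$ samples suffice. ∎

#### A.4.3 The lower bound in part 2

Write $u=u^*$, $r=|\mathcal T|$ and $s=s_{K_2}=(1-\beta)/2$. Then $\sqrt p=n^{s-1}$, and $Y_{K_2}=e(G)$ is the number of edges. Fix $0<\zeta<\min\{u,1/10\}$.

**Checkpoints.** Let $k_0$ be the power of two in $(n^{1-u}/2,\,n^{1-u}]$, and put
$$k_i=2^{-i}k_0,\qquad\nu_i=p\binom{k_i}2,\qquad\Delta_i=n^\zeta k_i\sqrt p.$$
Since $u\le s$, we have $\Delta_0\ge1$. Let $J$ be the first index with $\Delta_J<1/2$. Then $J=O(\log n)$, $\Delta_J\ge1/4$ and $k_J\ge n^{1/3}$. For $0\le i\le J$, *checkpoint $i$* is the end of row $n-k_i$. Let $G_i$ be the graph of the edges revealed by then.

**Cells.** Put $w_T=\lceil n^{(s_T-u)_++2\zeta}\rceil$ and
$$\hat Y_T=Y_T(G_0)+\big\lfloor\mathbb E[Y_T(G)-Y_T(G_0)]\big\rfloor.$$
The difference $Y_T(G)-Y_T(G_0)$ counts copies with an edge inside $S_{k_0}$, and its mean is $O(n^{2s_T-2u})$. By Lemma A.5, $\mathbb E|Y_T-\hat Y_T|=O(1+n^{s_T-u})=o(w_T)$. By (A.1), there are offsets $o_T$ for which
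$$\mathrm{cell}(y)=\big(\lfloor(y_T+o_T)/w_T\rfloor\big)_{T\in\mathcal T}$$
satisfies $\mathrm{cell}(\hat Y)=\mathrm{cell}(Y)$ whp.

**The event $\mathcal E$.** Require all of the following.

1. The event of Lemma A.6 holds for $k=\lfloor n/2\rfloor$ and the trees in $\mathcal T$ with $s_T>0$.
2. All components have at most $1/\beta$ edges, and $e(G)\le n^{1-\beta}$.
3. $|Y_T-\mathbb EY_T|\le n^{s_T+\zeta}$ for all $T\in\mathcal T$, and $\mathrm{cell}(\hat Y)=\mathrm{cell}(Y)$.
4. $|e(G)-e(G_i)-\nu_i|\le\Delta_i$ for $0\le i\le J$.
5. No input block contains two ones that lie above the diagonal.

Conditions 1–3 hold whp by the preceding results. Condition 4 fails with probability at most $(J+1)n^{-2\zeta}$ by Chebyshev's inequality. Condition 5 fails with probability at most $n^2Dp^2=o(1)$. So $\mathcal E$ holds whp.

On $\mathcal E$, coordinate $T$ of the cell ranges over at most $2+2n^{\min\{s_T,u\}-\zeta}$ consecutive values. For $T=K_2$ this is $O(n^{u-\zeta})$. So the cell lies in a fixed box of $O(n^{I(u)-\zeta})=O(n^{1-\zeta})$ values.

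**The address.** Let $A=\lfloor n^{1-\zeta}\rfloor$ and $B=\lfloor n^{2-s-3\zeta}\rfloor$, and take a prime $N\in[AB/2,AB]$. Put $V_0=(\mathrm{cell}(Y),e(G))$. Condition 1 gives $\mu(Y)=O(n^{-H})$. Therefore
$$\mu(V_0)\le\mu(Y)\prod_{T\ne K_2}w_T=O\big(n^{u-s-I(u)+2r\zeta}\big).$$
By condition 3, distinct values of $Y$ on $\mathcal E$ are distinct modulo $N$. Lemma A.2(b) gives an invariant $\alpha=(V_0,h(Y))$ with
$$\mathrm{col}(\alpha)=O\big(n^{-H}+n^{-(3+I(u)-u)+(2r+4)\zeta}\big)=O\big(n^{-\gamma+(2r+4)\zeta}\big).\tag{A.3}$$
The last step holds because, by the definition of $u^*$, either $I(u)=1$ or $I(u)=H$.

**The table.** Given $\phi$, store an array of tapes with one row for each cell in the box and with $A$ columns. Each tape has $w_{K_2}$ *segments* of $B$ bits, one for each edge count in the cell, in increasing order. Write $h(Y)=jB+l$ with $0\le l<B$. Store $\phi(\alpha)$ in row $\mathrm{cell}(Y)$, column $j$, segment $e(G)$, position $l$.

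**The machine.** The control steps keep a list of the edges seen above the diagonal, together with their tree counts. On $\mathcal E$, each block brings at most one new edge. Its component is found by a bounded number of list searches. The change in the tree counts depends only on which of the boundedly many endpoints found are equal. If a block contains both an edge and a checkpoint, they are processed in input order.

The machine has $A$ registers and acts as follows.

- At checkpoint 0 it computes $\mathrm{cell}(\hat Y)$ and loads that whole row.
- At each checkpoint $i$ it computes $e_i=e(G_i)+\lceil\nu_i-\Delta_i\rceil$. It then shifts all registers, one bit per round, until they start with a segment whose edge count is at least $e_i$.
- After completing this for checkpoint $J$, it computes $h(Y(G_J))=jB+l$, shifts $l$ more bits, and outputs the first bit of register $j$.

*Correctness on $\mathcal E$.* Condition 4 gives $e(G)-2\Delta_i\le e_i\le e(G)$. So the correct segment is never passed, and $e_J=e(G)$. Also $e(G)-e(G_J)\le\nu_J+\Delta_J<1$, because $\nu_J\le\Delta_J^2<1/4$. Thus $G_J=G$, and the output is $\phi(\alpha)$, provided every shift finishes in time.

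*Time.* After checkpoint 0, the shift is at most $w_{K_2}B=O(k_0n^{1-\zeta})$ bits. After checkpoint $i\ge1$, including the final $l$ bits, it is at most
$$(2\Delta_{i-1}+1)B\le8\Delta_iB=O(k_in^{1-2\zeta})$$
bits. At least $k_in/(2D)-O(1)$ rounds pass before the next checkpoint or the end of the input. Since $D$ is polylogarithmic, this is enough.

*Width.* The array costs $O(n^{1-\zeta})$ units, the registers $O(AD)$, and the control steps $n^{1-\beta}\log^{O(1)}n$. The total is $o(n)$.

Lemmas A.3 and A.2(a), together with (A.3), give $M_{n,1}(p)=\Omega(n^{\gamma-(2r+4)\zeta})$. Since $\zeta$ can be arbitrarily small, part 2 follows. ∎

#### A.4.4 Parts 1 and 3

Both upper bounds follow from Lemma A.1(b).

*Part 1.* Let $p=1/n$. Fix $0<\zeta<1/4$ and an integer $r>5/\zeta$. Let $Q_j$ count the vertices of degree $j$, and put $Q=(Q_2,\dots,Q_{r+1})$. Apply Lemma A.6 with $k=\lfloor n/2\rfloor$ to the stars with $2,\dots,r+1$ edges.

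A move for the star with $j$ edges raises $Q_j$ by one and does not change $Q_i$ for $i>j$. So $G^-$ and $Q$ determine the numbers of moves. Hence $\mu(Q)=O(n^{-r/2})$ for the event of the lemma.

Now let $k'=\lceil n^{1-4\zeta}\rceil$ and $w=\lceil n^{1/2-\zeta}\rceil$. The degree indicators of two vertices have covariance at most $p$. So the number of vertices of degree $j$ in $S_{k'}$ has variance at most $2k'$. Let $\hat Q_j$ be the number of the first $n-k'$ rows with sum $j$, plus the rounded mean of the count in $S_{k'}$. Then $\mathbb E|Q_j-\hat Q_j|=o(w)$.

By (A.1), for suitable offsets the invariant $V=(\lfloor(Q_j+o_j)/w\rfloor)_j$ is whp computed by control steps from the first $n-k'$ rows. On the intersection of the two events, $\mu(V)=O(w^rn^{-r/2})=O(n^{-5})$. Lemma A.4 gives $M_{n,1}(1/n)=\Omega(n^{4-4\zeta})$, and $\zeta$ can be arbitrarily small.

*Part 3.* Lemmas A.2 and A.4 use invariance only to make the labels admissible, so now any function $V$ is allowed. Let $V$ list the positions of the first five ones above the diagonal, with $V=0$ if there are fewer. Since $n^2p\to\infty$, whp five such ones occur in the first $\lceil n/2\rceil$ rows. For this event, $\mu(V)\le p^5\le n^{-5}$. Lemma A.4 with $k=\lfloor n/2\rfloor$ gives the lower bound $\Omega(n^4\log n)$. ∎
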